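# A Squeeze Proof for the Identification of Potential Outcome Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among several actions calls for comparing outcomes that are never seen on the same individual. Kawakami and Tian (2025) showed that rank invariance identifies two summaries of this comparison: the probability of a potential outcome ranking (PoR) and the probability that an action has the best potential outcome (PoB). We prove both identification formulas from a single chain of inequalities whose two ends are equal. The proof is self-contained, has no preliminary lemma, and needs neither continuity nor differentiability. It uses only one direction of the rank invariance equality. We also include a direct proof of their bounds.

## Introduction

A decision-maker facing actions $1,\dots,K$ may care about how often an action is best, as well as how it performs on average. This is a question about the joint distribution of the potential outcomes (POs) $Y_1,\dots,Y_K$ (Pearl 2009), whereas an experiment reveals only their marginals. A classical way to connect the two is to assume that each subject keeps the same rank under every action (Doksum 1974; Heckman, Smith, and Clements 1997).

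Kawakami and Tian (2025) use this assumption to identify PoR and PoB. These are their Theorems 1 and 2, which we regard as their main result. Their argument inverts a cumulative distribution function (CDF) to recover each unobserved PO, and then substitutes. The inversion is attributed to their regularity assumption, which does not make a CDF invertible. The step is nevertheless valid, by the classical identity $F^{-1}(F(V))=V$ almost surely for $V\sim F$ (Shorack and Wellner 1986, Chapter 1). A complete proof along these lines must first establish that identity, for example by discarding the flat stretches of $F$, or by showing that $F^{-1}(F(V))$ has the law of $V$ and never exceeds it.

A second route goes through comonotonicity, under which all coordinates are monotone functions of one uniform variable (Dhaene et al. 2002; Xu 2014). For two actions, Kawakami and Tian (2026) relate rank invariance to comonotonicity, identify the joint CDF with the Fréchet–Hoeffding upper bound, and compute its conditional distributions.

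We ask the following question:

> (**Question**). *How little is needed for a complete proof of the identification formulas?*

Write $F_k$ for the CDF of $Y_k$, and let $U=F_j(Y_j)$ be the rank under a reference action $j$. Our answer is the chain

$$
F_k(y)=\mathbb P(Y_k\le y)\le \mathbb P\big(U\le F_k(y)\big)\le F_k(y).
$$

The two events are nested and equally likely, so they agree almost surely. Taking the infimum over $y$ gives $Y_k=F_k^{-1}(U)$.

The ingredients are classical. The last inequality is the usual validity bound for a p-value, and the squeeze adapts the equal-law argument mentioned above. Our contribution is to apply it directly *between two actions*. This removes the separate inversion lemma, the regularity assumption, and one direction of rank invariance. The original proof is already brief, so the saving is modest, and it is measured against proofs that justify the inversion step.

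## Illustrating Example

Two examples show what an argument by inversion has to deal with. In both, the action is randomized.

**Scores with a gap.** Let $V$ have density $\sin^2(\pi v)$ on $[0,1]\cup[2,3]$, and set $Y_1=V$ and $Y_2=V+1/2$. Both CDFs are continuously differentiable, and ranks are invariant. A subject with $V=2$ has $Y_2=5/2$, but $F_2^{-1}(F_1(2))=3/2$. Inversion thus reverses this subject's ranking of the actions. Such subjects form a null set, but smoothness does not exclude them.

**Scores with a ceiling.** Let $V$ be uniform on $(0,1)$, and set $Y_1=V$ and $Y_2=\min\{2V,3/4\}$. Then $F_2(Y_2)$ equals $V$ when $V<3/8$ and equals $1$ otherwise. Rank invariance fails, so there is no equality of ranks to invert. The inequality $F_1(Y_1)\le F_2(Y_2)$ still holds, and Theorem 1 below applies. Its formula returns the correct value $\mathbb P(Y_1>Y_2)=1/4$.

## Notations and Backgrounds

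For a CDF $F$ and $p\in[0,1]$, put

$$
F^{-1}(p)=\inf\{y\in\mathbb R: p\le F(y)\},
$$

with infinite values allowed and $\inf\emptyset=+\infty$. We abbreviate "almost surely" to a.s.

**Structural causal model (SCM).** We work in the SCM $\mathcal M$ given by $Y:=f_Y(X,U^Y)$ and $X:=f_X(U^X)$. The outcome $Y$ is real-valued, and $X$ takes each value in $\{1,\dots,K\}$ with positive probability. The POs are $Y_k=f_Y(k,U^Y)$, so $Y=Y_k$ on $\{X=k\}$.

**PoR and PoB.** For a permutation $\boldsymbol r=(r_1,\dots,r_K)$ of the actions, Kawakami and Tian (2025) study

$$
S_{PoR}(\boldsymbol r)=\mathbb P(Y_{r_1}>\dots>Y_{r_K}),\qquad
S_{PoB}(r_1)=\mathbb P(Y_{r_1}>Y_k\text{ for all }k\ne r_1).
$$

They exclude ties, in which case PoB is a sum of PoRs. With the strict inequalities above, we need no such restriction.

**Identification assumptions.** Their identification theorems assume the following three conditions.

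**Assumption 1 (Regularity).** Each $F_k$ is continuous and differentiable.

**Assumption 2 (Exogeneity).** Each $Y_k$ is independent of $X$.

**Assumption 3 (Rank invariance).** $F_1(Y_1)=\dots=F_K(Y_K)$ a.s.

We never use Assumption 1. Assumption 2 makes the law of $Y$ given $X=k$ equal to the law of $Y_k$. In particular, $F_{Y|X=k}=F_k$.

## Identification of PoR and PoB

Fix a reference action $j$. Define $\boldsymbol h=(h_1,\dots,h_K)$ from the observed distribution by

$$
h_j(y)=y,\qquad h_k(y)=F_{Y|X=k}^{-1}\big(F_{Y|X=j}(y)\big)\quad(k\ne j).
$$

We need only the following consequence of Assumption 3.

**Assumption 4 (One-sided rank condition at $j$).** $F_j(Y_j)\le F_k(Y_k)$ a.s. for every $k$.

**Theorem 1 (Identification of PoR and PoB).** *Under SCM $\mathcal M$ and Assumptions 2 and 4, $(Y_1,\dots,Y_K)=\boldsymbol h(Y_j)$ a.s., and every Borel set $A\subseteq\mathbb R^K$ satisfies*

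$$
\mathbb P\big((Y_1,\dots,Y_K)\in A\big)=\mathbb P\big(\boldsymbol h(Y)\in A\mid X=j\big).\tag{1}
$$

*In particular, for every permutation $\boldsymbol r$ with $r_1=j$,*

$$
S_{PoR}(\boldsymbol r)=\mathbb P\big(Y>h_{r_2}(Y)>\dots>h_{r_K}(Y)\mid X=r_1\big),\tag{2}
$$

$$
S_{PoB}(r_1)=\mathbb P\big(Y>h_{r_2}(Y),\ \dots,\ Y>h_{r_K}(Y)\mid X=r_1\big).\tag{3}
$$

Assumption 3 gives Assumption 4 at every $j$, so (2) and (3) then hold for all rankings and all actions. These are Theorems 1 and 2 of Kawakami and Tian (2025). The a.s. statement with $j=1$ is their Lemma 1. The proof is in Appendix A.

**Remark (Other designs).** The proof obtains $Y_k=F_k^{-1}(F_j(Y_j))$ without exogeneity. The joint law is therefore identified by any design that identifies the marginals, including covariate adjustment.

**Remark (The one-sided condition).** Assumption 4 holds whenever each $Y_k$ is a nondecreasing function of $Y_j$, as with rounding or censoring. It is a form of comonotonicity, so identifiability of the joint law under it is not new. Given exogeneity, it is exactly the condition under which (1) holds for all $A$. Indeed, right-continuity gives $F_k(h_k(y))\ge F_j(y)$ whenever $h_k(y)$ is finite. Hence (1) assigns the set $\{v:F_j(v_j)\le F_k(v_k)\text{ for all }k\}$ the same probability as $\mathbb R^K$.

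**Remark (What any proof must deliver).** Take $V\sim F$, $Y_1=V$, and $Y_2=V+\delta$ with $\delta>0$, and randomize $X$. Formula (2) reads

$$
0=\mathbb P\big(V>F^{-1}(F(V))+\delta\big).
$$

Since $F^{-1}(F(V))\le V$ always, letting $\delta\downarrow0$ gives the classical inversion identity. The identification theorem therefore contains that identity. Our proof obtains the whole theorem in the steps needed for this special case.

## Bounding PoR and PoB

Comparing threshold events also gives the bounds of Kawakami and Tian (2025), with no rank assumption. They derive these from the pairwise bounds of Fay et al. (2018) (see also Fan and Park 2010) and the Fréchet inequalities. We write out the underlying elementary argument for completeness and claim no novelty for it. Put

$$
\Delta(a,b)=\sup_{y\in\mathbb R}\{F_{Y|X=b}(y)-F_{Y|X=a}(y)\}.
$$

**Theorem 2 (Bounds of PoR and PoB).** *Under SCM $\mathcal M$ and Assumption 2, let $E$ be a nonempty set of ordered pairs of distinct actions, and let $B$ be the event that $Y_a>Y_b$ for all $(a,b)\in E$. Then*

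$$
\max\Big\{\sum_{(a,b)\in E}\Delta(a,b)-|E|+1,\ 0\Big\}\le\mathbb P(B)\le\min_{(a,b)\in E}\{1-\Delta(b,a)\}.\tag{4}
$$

The choice $E=\{(r_k,r_{k+1}):1\le k<K\}$ gives their Theorem 4 on PoR. The choice $E=\{(r_1,r_k):2\le k\le K\}$ gives their Theorem 5 on PoB.

## Conclusion

The identification of PoR and PoB comes down to the fact that two nested events of equal probability agree almost surely. The argument covers continuous, discrete, and mixed outcomes, and it isolates the one-sided condition on which the formulas depend. We have not treated the convergence of estimators, which is the subject of separate theorems in Kawakami and Tian (2025).

## Appendix A: Proof

Neither proof relies on any of the works cited above.

**Theorem 1.** *Under SCM $\mathcal M$ and Assumptions 2 and 4, $(Y_1,\dots,Y_K)=\boldsymbol h(Y_j)$ a.s., and (1)–(3) hold.*

*Proof.* Put $U=F_j(Y_j)$. For $p\in[0,1]$ we have $\mathbb P(U\le p)\le p$, because $\{t:F_j(t)\le p\}$ is empty or an increasing union of half-lines $(-\infty,t_n]$, each of mass $F_j(t_n)\le p$.

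By Assumption 4, $Y_k\le y$ implies $U\le F_k(Y_k)\le F_k(y)$ a.s. Hence

$$
F_k(y)=\mathbb P(Y_k\le y)\le\mathbb P\big(U\le F_k(y)\big)\le F_k(y).
$$

The two nested events therefore agree a.s., and outside one null set they agree for all $k$ and all rational $y$. Since $F_k$ is nondecreasing, the infimum defining $F_k^{-1}$ may be taken over the rationals, so

$$
Y_k=\inf\{y\in\mathbb Q:Y_k\le y\}=\inf\{y\in\mathbb Q:U\le F_k(y)\}=F_k^{-1}(U)\quad\text{a.s.}
$$

By Assumption 2, this says $(Y_1,\dots,Y_K)=\boldsymbol h(Y_j)$ a.s., and $Y_j$ has the law of $Y$ given $X=j$. This proves (1). Taking $A=\{v:v_{r_1}>\dots>v_{r_K}\}$ gives (2), and taking $A=\{v:v_{r_1}>v_k\text{ for all }k\ne r_1\}$ gives (3). $\square$

**Theorem 2.** *Under SCM $\mathcal M$ and Assumption 2, the bounds (4) hold.*

*Proof.* For all $a,b,y$,

$$
F_b(y)-F_a(y)\le\mathbb P(Y_b\le y<Y_a)\le\mathbb P(Y_a>Y_b),
$$

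so $\mathbb P(Y_a>Y_b)\ge\Delta(a,b)$ by Assumption 2. The union bound gives $1-\mathbb P(B)\le\sum_{(a,b)\in E}\{1-\Delta(a,b)\}$, which is the lower bound. For each $(a,b)\in E$, the event $\{Y_b>Y_a\}$ is disjoint from $B$ and has probability at least $\Delta(b,a)$. This gives the upper bound. $\square$
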